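# Characterizing the Extent of Identifiability for Cyclic Directed Graphs: Universality and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determine an acyclic causal graph up to its Markov equivalence class. This class, and the edges on which its members agree, can be described in polynomial time. For linear Gaussian models with cycles, the corresponding notion is quasi equivalence: two structures are quasi equivalent if their distribution sets overlap in full dimension. In this paper, we show that quasi equivalence is not transitive and is in fact universal. It lies in the complexity class ∃ℝ, and every reflexive symmetric relation in ∃ℝ embeds into it in polynomial time, with all distances preserved. It follows that quasi equivalence is ∃ℝ-complete, and that membership in the finest equivalence classes identifiable from observational data is PSPACE-complete. We also show that deciding whether one variable causes another is ∀ℝ-complete over all structures quasi equivalent to a given one, and PSPACE-complete over its identifiable class. The lower bounds hold for stable models whose only hard constraints are zeros of the precision matrix.

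## 1. Introduction

Different causal graphs can generate the same observational distribution. A theory of structure learning must therefore say what the data can determine. For directed acyclic graphs (DAGs) the answer is the Markov equivalence class, and it is easy to work with. Equivalence can be read from the skeleton and the v-structures (Verma & Pearl, 1991). Equivalent DAGs are joined by a short sequence of edge reversals (Chickering, 1995). Each class has an efficiently computable representative that displays the edges common to its members (Meek, 1995; Andersson et al., 1997).

Systems with feedback require directed graphs (DGs) with cycles. In the linear Gaussian case, a DG imposes both polynomial equalities, called hard constraints, and inequalities on the precision matrix. Two DGs can then share a large set of distributions without sharing all of them. Ghassami et al. (2020) called such DGs *quasi equivalent*. They showed that this relation governs whether two structures can be told apart from one distribution, and they made the quasi equivalence class the target of structure learning. They did not characterize the relation, and their experiments assess it by numerical fitting.

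This leaves three questions. Which classes of DGs can be identified from data? How can we recognize that two DGs are in the same class? Which causal relations hold throughout a class? In this paper, we answer the first question and determine the exact complexity of the other two. Our contributions are the following.

- We show that quasi equivalence is not transitive. The finest identifiable partition of DGs is given by its transitive closure, which we call *chain equivalence* (Section 2).
- We prove that quasi equivalence is universal among reflexive symmetric relations in ∃ℝ. The embedding preserves distances even when chains may pass through arbitrary DGs (Sections 3 and 4).
- We deduce that quasi equivalence is ∃ℝ-complete and chain equivalence is PSPACE-complete. Unconditionally, shortest chains can have length $2^{p^{\Omega(1)}}$ on $p$ variables, and equally many identifiable classes can share the same hard constraints (Section 4).
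- We show that deciding whether a causal relation holds in every DG quasi equivalent to a given one is ∀ℝ-complete. Over the whole identifiable class, the problem is PSPACE-complete (Section 5).

### 1.1. Related Work

Richardson (1996) gave a polynomial-time test for Markov equivalence of cyclic DGs. Ghassami et al. (2020) studied equality of distribution sets through Givens rotations. We use their parameterization and their notion of quasi equivalence, but not their results on rotations. Améndola et al. (2020) and Johnson & Semnani (2025) gave sufficient conditions for equality of distribution sets up to closure. Dai et al. (2026) characterized equivalence for linear non-Gaussian models with cycles and latent variables.

Equality of hard constraints was studied by van Ommen & Mooij (2017), and van Ommen (2024) tests it efficiently for bow-free acyclic mixed graphs. Khorasani et al. (2026) extended quasi equivalence to latent variables and expressed it through dimensions, as we do below. Their consistency guarantees compare each estimate directly with the true graph. Dörfler et al. (2024) used the theory of the reals to study parameter identification within one known graph.

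Our proofs use the ∃ℝ-completeness of realizing order types (Mnëv, 1988; Shor, 1991) and the witness method of Koiran (1999). Forcing a clique by a private edge is a familiar device from clique covering problems (Orlin, 1977). We know of no earlier result on the complexity of quasi equivalence or of its transitive closure, and of no earlier example of non-transitivity for fully observed DGs.

## 2. Quasi Equivalence and Identifiability

Let $G$ be a DG on $p$ vertices without self-loops. Cycles, including 2-cycles, are allowed. The model is $X=B^\top X+N$, where $B_{uv}=0$ unless $u\to v$, the matrix $I-B$ is invertible, and $N$ is centered Gaussian with positive diagonal covariance $\Omega$. The precision matrix is $\Theta=QQ^\top$, where $Q=(I-B)\Omega^{-1/2}$.

The *family* of $v$ is $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$. The *parameter* $Q$ ranges over the invertible matrices with positive diagonal whose column $v$ is supported on $\mathrm{Fa}(v)$. Thus

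$$\Theta_{ab}=\sum_{v:\ a,b\in \mathrm{Fa}(v)}Q_{av}Q_{bv}. \tag{1}$$

The *distribution set* $\Theta(G)$ is the set of resulting precision matrices. It is semialgebraic, and we write $d(G)$ for its dimension. Its real Zariski closure $V(G)$ is irreducible and has the same dimension. Two DGs have the *same hard constraints* if these closures coincide.

**Definition 1 (Quasi Equivalence;** Ghassami et al., 2020; Khorasani et al., 2026**).** DGs $G_1$ and $G_2$ on the same vertices are quasi equivalent, denoted by $G_1\cong G_2$, if
$$\dim\big(\Theta(G_1)\cap\Theta(G_2)\big)=d(G_1)=d(G_2).$$

By irreducibility, $G_1\cong G_2$ implies $V(G_1)=V(G_2)$. The converse fails, and so does transitivity.

**Example 1.** Let $R=\{a_1,a_2,a_3,z_1,z_2,z_3,h\}$, with indices modulo 3, and let $W$ consist of eight more vertices. There are no edges inside $R$, and each vertex of $W$ is a parent of every other vertex. In both $G_1$ and $G_2$, five vertices of $W$ have the following sets of parents in $R$:
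$$\{a_1,a_2,a_3,z_1,z_2,z_3\},\qquad \{z_1,z_2,z_3\},\qquad \{z_i,a_{i+1}\}\quad(i=1,2,3).$$
For the other three, the sets are $\{h,z_i,a_i\}$ in $G_1$ and $\{h,z_i,a_{i-1}\}$ in $G_2$.

Neither DG has a hard constraint, because the Jacobian of (1) is block triangular with generically surjective diagonal blocks. To see this, let $u$ be the column of $Q$ belonging to the first set. The entries $u_{a_i}$ control the three entries $\Theta_{a_ia_j}$ with $i\ne j$. The entry $u_{z_i}$ controls $\Theta_{z_ia_{i-1}}$ in $G_1$ and $\Theta_{z_ia_i}$ in $G_2$. Each other column of $W$ controls the off-diagonal entries inside its listed set. The entries $Q_{aa}$, $a\in R$, control the diagonal on $R$, and the rows indexed by $W$ control everything else. Hence both DGs are quasi equivalent to a complete DAG, which generates every positive definite matrix.

Now consider the polynomial
$$\kappa=\prod_{i=1}^3\big(\Theta_{z_ia_i}\Theta_{a_{i-1}a_{i+1}}-\Theta_{z_ia_{i-1}}\Theta_{a_ia_{i+1}}\big)\,\Theta_{hz_i}\Theta_{ha_i}.$$
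Let $q$ be the column of the $i$-th triple containing $h$. The $i$-th parenthesis equals $q_{z_i}q_{a_i}u_{a_{i-1}}u_{a_{i+1}}$ in $G_1$ and $-q_{z_i}q_{a_{i-1}}u_{a_i}u_{a_{i+1}}$ in $G_2$. So $\kappa$ is a square on $\Theta(G_1)$ and minus a square on $\Theta(G_2)$. The two sets meet only inside $\{\kappa=0\}$, and $G_1\not\cong G_2$.

Quasi equivalence therefore does not partition the DGs. To find the right partition, we define identifiability directly.

**Definition 2 (Identifiability).** A function $f$ on the DGs with a given vertex set is identifiable if there is a function $\hat f$ such that, for every DG $G$, we have $\hat f(QQ^\top)=f(G)$ for Lebesgue-almost every parameter $Q$ of $G$.

**Definition 3 (Chain Equivalence).** A chain of length $k$ is a sequence $G^0\cong G^1\cong\dots\cong G^k$. Two DGs are chain equivalent if some chain joins them.

**Proposition 1.** *A function is identifiable if and only if it is constant on chain equivalence classes.*

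The chain equivalence class is thus the cyclic counterpart of the Markov equivalence class of a DAG. The proofs of all results are in the Supplementary Materials.

Recall that ∃ℝ is the class of problems that reduce in polynomial time to deciding existential sentences over the reals, and ∀ℝ is the class of their complements. One has NP ⊆ ∃ℝ ⊆ PSPACE (Canny, 1988).

**Proposition 2.** *Quasi equivalence is in ∃ℝ, and chain equivalence is in PSPACE.*

## 3. Constructing Overlaps

In this section, we construct DGs with prescribed overlaps. To control chains, we must also control every other DG with the same hard constraints. In Example 1, for instance, the complete DAG joins the two DGs in two steps. We first work with selected entries of a rectangular factorization, and then pass to DGs in a way that excludes such shortcuts.

**Definition 4 (Design).** A design consists of a finite set $R_0$ of rows, a set $E$ of two-element subsets of $R_0$ called observed pairs, possibly empty sets $F_1,\dots,F_m$ with union $R_0$ called columns, and a satisfiable CNF formula $\Psi(x_1,\dots,x_m)$. The image of an assignment $x$ is
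$$I(x)=\Big\{\Big(\sum_{j:\,x_j=1}q_{aj}q_{bj}\Big)_{\{a,b\}\in E}\ :\ q_{aj}\in\mathbb R,\ \ q_{aj}=0\text{ for }a\notin F_j\Big\}.$$
We call the numbers $q_{aj}$ loadings. Assignments $x$ and $x'$ *overlap* if $I(x)\cap I(x')$ has nonempty interior in $\mathbb R^E$. The design is *full* if every satisfying assignment overlaps itself.

### 3.1. Sign Tests

A *configuration* on a set $P$ of at least three labels is a collection of vectors $v_a\in\mathbb R^3$, $a\in P$, any three of which are linearly independent. We write $[a,b,c]=\det(v_a,v_b,v_c)$.

**Definition 5 (Test).** A test consists of distinct labels $a_1,\dots,a_k$, with $k\ge2$ and $a_0=a_k$, and for each $i$ an ordered pair $\ell_i$ of distinct labels outside $\{a_{i-1},a_i\}$. A configuration passes the test if
$$(-1)^k\prod_{i=1}^k[a_{i-1},\ell_i]\,[a_i,\ell_i]>0. \tag{2}$$

Given a list of tests, possibly with repetitions, we build the following objects.

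- **Rows.** These are the labels in $P$, three anchors $r_1,r_2,r_3$, and new rows $h,z_1,\dots,z_k$ for each test.
- **Observed pairs.** These are all pairs $\{a,r_l\}$ with $a\in P$ and, for each test and each $i$, the pairs $\{h,z_i\}$, $\{h,a_i\}$, and $\{z_i,b\}$ for $b\in\{a_{i-1},a_i\}\cup\ell_i$.
- **Columns.** Three shared columns, always selected, each contain $P$, the anchors and all rows $z_i$. Each test also has a state. State 1 selects its $k$ triples $\{h,z_i,a_i\}$, and state 0 selects its $k$ triples $\{h,z_i,a_{i-1}\}$.

The entries at the anchors record a configuration. Neither state of a test restricts this configuration on its own. A restriction appears only when both states must produce the same entries.

**Proposition 3.** *Two choices of states overlap if and only if some configuration passes every test on which they differ.*

### 3.2. Encoding a Relation

An *∃ℝ-relation* is a reflexive symmetric relation $\Gamma$ between binary strings of equal length whose set of related pairs is in ∃ℝ. We view it as a graph on $\{0,1\}^n$ for each $n$.

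**Proposition 4.** *Fix an ∃ℝ-relation $\Gamma$. In time polynomial in $n$, one can construct a full design with the following properties. Each $\sigma\in\{0,1\}^n$, taken as the values of the first $n$ variables, extends to a unique satisfying assignment $x(\sigma)$, computable in polynomial time. Moreover, $x(\sigma)$ and $x(\tau)$ overlap if and only if $\Gamma(\sigma,\tau)$.*

### 3.3. From Designs to Directed Graphs

Suppose the hard constraints of a DG say exactly that $\Theta$ vanishes on the non-edges of an undirected graph. By (1), the families must then be cliques that cover all of its edges. A DG on $p$ vertices has only $p$ families. We choose the undirected graph so that every such cover encodes a satisfying assignment. Below, $\pi$ denotes the projection of a matrix onto its entries in $E$.

**Proposition 5.** *From a full design, one can construct in polynomial time a vertex set containing $R_0$, a coordinate subspace $L$ of the symmetric matrices with $\pi(L)=\mathbb R^E$, and, for any given satisfying assignment $x$, a DG $G_x$, such that:*

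1. *$V(G_x)=L$ and $\pi(\Theta(G_x))\subseteq I(x)$.*
2. *$G_x\cong G_{x'}$ if and only if $x$ and $x'$ overlap. In that case, for every $\varepsilon>0$, the intersection of the distribution sets remains full-dimensional when all edge weights are restricted to $(-\varepsilon,\varepsilon)$.*
3. *For every DG $G$ with $V(G)=L$, there is a satisfying assignment $x$ such that $\pi(\Theta(G))\subseteq I(x)$ and $\Theta(G)$ lies in the Euclidean closure of $\Theta(G_x)$.*

## 4. Universality of Quasi Equivalence

Quasi equivalence is reflexive, symmetric and in ∃ℝ. Our main result is that it contains a copy of every relation with these three properties.

**Theorem 1 (Universality).** *For every ∃ℝ-relation $\Gamma$, there is a polynomial-time map $\sigma\mapsto G_\sigma$ such that the following hold for all $n\ge1$ and all $\sigma,\tau\in\{0,1\}^n$.*

1. *$G_\sigma$ and $G_\tau$ have the same vertices and the same hard constraints, and these are generated by equations $\Theta_{ab}=0$.*
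2. *$G_\sigma\cong G_\tau$ if and only if $\Gamma(\sigma,\tau)$.*
3. *The distribution set of every DG with these hard constraints lies in the Euclidean closure of $\Theta(G_\rho)$ for some $\rho\in\{0,1\}^n$.*
4. *The length of a shortest chain from $G_\sigma$ to $G_\tau$, through arbitrary DGs, equals the distance from $\sigma$ to $\tau$ in $\Gamma$. Both may be infinite.*

The first consequences need no complexity assumption.

**Corollary 1.** *(a) Every finite undirected graph occurs as the quasi equivalence relation on a set of DGs. (b) There are chain equivalent DGs on $n^{O(1)}$ vertices whose shortest chain has length $2^n-1$. (c) There are $2^n$ DGs on $n^{O(1)}$ vertices with the same hard constraints, no two of which are chain equivalent.*

By part (c) and Proposition 1, inequalities alone can identify $n$ bits of information about the structure.

**Theorem 2.** *Deciding quasi equivalence is ∃ℝ-complete. Deciding chain equivalence is PSPACE-complete. Both problems remain hard for pairs of DGs that have the same hard constraints, generated by equations $\Theta_{ab}=0$.*

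Consequently, unless P = PSPACE, the identifiable classes have no complete invariant or canonical representative computable in polynomial time. Unless NP = PSPACE, they have no transformational characterization by polynomially many efficiently checkable moves. Such a characterization of quasi equivalence would imply NP = ∃ℝ.

## 5. Learning Causal Relations from Data

One is often interested in a single causal claim rather than a whole class. We say that $a$ *causes* $b$ in a DG if there is a directed path from $a$ to $b$.

Let $G$ be the ground truth. By the proof of Proposition 1, the DGs quasi equivalent to $G$ are exactly those that explain the data with minimum dimension for a positive-measure set of parameters of $G$. Hence a claim holds in every minimum-dimension explanation, for almost every parameter, exactly when it holds in every DG quasi equivalent to $G$. If it holds throughout the chain equivalence class, it is the analogue of a directed edge in the essential graph of a DAG.

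**Theorem 3.** *Given a DG $G$ with an edge $a\to b$:*

1. *Deciding whether $a$ causes $b$ in every DG quasi equivalent to $G$ is ∀ℝ-complete.*
2. *Deciding whether $a$ causes $b$ in every DG chain equivalent to $G$ is PSPACE-complete.*

*Both problems remain hard under the promise that, if the answer is no, then $b$ has no parents and is a parent of $a$ in one of the DGs considered.*

Thus it is hard even to decide whether the data distinguish feedback between two variables from exogeneity of one of them.

**Remark 1.** It is common to require that $B$ be stable, that is, have spectral radius below one. Theorem 1, Corollary 1 and all our lower bounds remain valid under this requirement. Restricting to stable parameters preserves $V(G)$ and creates no new overlaps, and every overlap that we construct is attained with arbitrarily small weights.

## 6. Conclusion

We showed that the extent of identifiability for linear Gaussian DGs is the transitive closure of quasi equivalence. It lies strictly between quasi equivalence and equality of hard constraints. Quasi equivalence is universal for ∃ℝ-relations, and this determines the complexity of recognizing identifiable classes and the causal relations they share. Under standard complexity assumptions, the efficient equivalence theory of DAGs therefore does not extend to all DGs. Our constructions are dense and contain 2-cycles. They give no lower bound for DGs of bounded degree or without 2-cycles.

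# Supplementary Materials

We use two standard facts (Bochnak et al., 1998, Chapter 2). A semialgebraic set has positive Lebesgue measure if and only if it has nonempty interior. A nonempty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$.

## A. Proof of Proposition 1

**Lemma 1.** *Let $Z\subseteq\Theta(G)$ be semialgebraic. The parameters $Q$ of $G$ with $QQ^\top\in Z$ have positive measure if and only if $\dim Z=d(G)$.*

*Proof.* Let $\phi(Q)=QQ^\top$, and let $U$ be the set of parameters at which its Jacobian has maximal rank. Then $U$ is open and dense. So $\phi(U)$ is dense in $\Theta(G)$, the maximal rank is $d(G)$, and $\Theta(G)\setminus\phi(U)$ has smaller dimension. By the constant rank theorem, $U$ is covered by countably many open sets, on each of which $\phi$ is a submersion onto a manifold of dimension $d(G)$.

If $\phi^{-1}(Z)$ has positive measure, it contains an open subset of $U$, so $\dim Z=d(G)$. Conversely, if $\dim Z=d(G)$, then $Z$ has positive $d(G)$-dimensional measure in one of these manifolds. Its preimage under the submersion has positive measure by Fubini's theorem. ∎

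**Only if side.** Suppose $\hat f$ identifies $f$ and $G_1\cong G_2$. Put $d=d(G_1)=d(G_2)$. The submersions in the proof of Lemma 1 show that $\hat f=f(G_i)$ on $\Theta(G_i)$ outside a set of $d$-dimensional measure zero. The intersection $\Theta(G_1)\cap\Theta(G_2)$ has positive $d$-dimensional measure. Hence $f(G_1)=f(G_2)$, and $f$ is constant along chains.

**If side.** For each positive definite $\Theta$, choose a DG $\hat G$ of minimum dimension with $\Theta\in\Theta(\hat G)$, and set $\hat f(\Theta)=f(\hat G)$. Fix $G$. By Lemma 1, for almost every parameter of $G$, the matrix $\Theta$ avoids each of the finitely many sets $\Theta(G)\cap\Theta(G')$ of dimension less than $d(G)$. For such a parameter, every choice of $\hat G$ satisfies
$$d(G)=\dim\big(\Theta(G)\cap\Theta(\hat G)\big)\le d(\hat G)\le d(G).$$
Thus $\hat G\cong G$ and $\hat f(\Theta)=f(G)$. ∎

## B. Proof of Proposition 2

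By Lemma 1, $G_1\cong G_2$ if and only if the set of parameters of $G_1$ that map into $\Theta(G_2)$ has nonempty interior, and the same holds with the roles exchanged. Each of these sets has an existential definition of polynomial length. It suffices to express in ∃ℝ that such a set $Y\subseteq\mathbb R^e$ has nonempty interior. We follow Koiran (1999).

Let
$$S=\{(u_0,\dots,u_{e+1})\in(\mathbb R^e)^{e+2}:\ \exists\, y\in\mathbb R^e\ \exists\,\varepsilon>0\ \text{ with } y+\varepsilon u_i\in Y\text{ for all }i\}.$$
If $Y$ has interior, then $S$ is the whole space. Otherwise $S$ has empty interior: it is a semialgebraic image of $Y^{e+2}\times\mathbb R^e\times\mathbb R_{>0}$, so
$$\dim S\le(e+2)(e-1)+e+1<e(e+2).$$

By effective quantifier elimination (Basu et al., 2006, Chapter 14), $S$ is described by sign conditions on nonzero integer polynomials whose degrees and coefficient bit lengths are below $2^s$, where $s$ is polynomial in the input length.

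Put $D=2^{s+1}$ and $\xi=2^D$, and let $u^*$ have coordinates $\xi,\xi^D,\xi^{D^2},\dots$. Substituting $t,t^D,t^{D^2},\dots$ turns each of these polynomials into a nonzero univariate polynomial with the same coefficients. The number $\xi$ exceeds Cauchy's bound on its roots, so none of the polynomials vanishes at $u^*$. Membership in $S$ is therefore constant near $u^*$. Hence $u^*\in S$ if and only if $Y$ has interior. Since $u^*$ is defined by polynomially many squarings, this is an existential sentence of polynomial length.

For chain equivalence, guess the chain one DG at a time and check each step in polynomial space. Nondeterministic polynomial space equals PSPACE (Savitch, 1970). ∎

## C. Proof of Proposition 3

For $\theta\in\mathbb R^E$, put $v_a=(\theta_{ar_1},\theta_{ar_2},\theta_{ar_3})^\top$. For each test and each $i$, with $\ell_i=(d,e)$, let $\Delta_i$ be the determinant of the $4\times4$ matrix with rows $(\theta_{z_ib},v_b^\top)$ for $b=a_{i-1},a_i,d,e$, in this order. Call $\theta$ *regular* if all its coordinates, all brackets of distinct labels, and all $\Delta_i$ are nonzero. The regular points form a dense open set.

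**Claim 1.** *A regular $\theta$ lies in the image of a choice of states if and only if, for every test and every $i$,*
$$-\Delta_i\,[a_{i-1},\ell_i]\,\theta_{hz_i}\theta_{ha_i}>0\quad\text{when the test is in state 1},\tag{3}$$
$$\Delta_i\,[a_i,\ell_i]\,\theta_{hz_i}\theta_{ha_{i-1}}>0\quad\text{when the test is in state 0}.\tag{4}$$

*Proof.* Suppose $\theta$ is in the image. Let $g_b\in\mathbb R^3$ be the loadings of row $b$ on the shared columns. Then $v_a=Ag_a$, where $A$ has rows $g_{r_l}^\top$. The matrix $A$ is invertible because the brackets are nonzero. So the shared columns contribute $\lambda_i(v_b)$ to $\theta_{z_ib}$, for some linear form $\lambda_i$.

In state 1, the only other contribution to these four entries comes from the triple $\{h,z_i,a_i\}$. If its loadings are $q$, it adds $\delta=q_{z_i}q_{a_i}$ to $\theta_{z_ia_i}$. Expanding the determinant along its first column gives $\Delta_i=-\delta\,[a_{i-1},\ell_i]$. This triple is the only selected column containing $\{h,z_i\}$ or $\{h,a_i\}$, so
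$$\delta\,\theta_{hz_i}\theta_{ha_i}=(q_hq_{z_i}q_{a_i})^2.$$
With regularity, this gives (3). In state 0, the triple adds a term $\delta$ to $\theta_{z_ia_{i-1}}$. Then $\Delta_i=\delta\,[a_i,\ell_i]$, and (4) follows in the same way.

Conversely, suppose the inequalities hold. Take $A=I$ and $g_a=v_a$. In state 1, put $\delta=-\Delta_i/[a_{i-1},\ell_i]$. Subtracting $\delta$ from $\theta_{z_ia_i}$ makes the determinant zero. Its last three columns are independent, so the modified first column equals $(g_{z_i}^\top v_b)_b$ for some $g_{z_i}$.

By (3), the numbers $\alpha=\theta_{hz_i}$, $\beta=\theta_{ha_i}$ and $\delta$ have positive product. They are realized by the loadings $q_h=\sqrt{\alpha\beta/\delta}$, $q_{z_i}=\alpha/q_h$ and $q_{a_i}=\beta/q_h$. State 0 is the same with $\delta=\Delta_i/[a_i,\ell_i]$ and $a_{i-1}$ in place of $a_i$. Different tests and indices use different loadings, so these choices are compatible. ∎

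**Only if side.** If two choices of states overlap, their images share a regular point. On a test where they differ, both (3) and (4) hold for all $i$. The product of these $2k$ expressions is the left side of (2) times a square. So the configuration $(v_a)$ passes the test.

**If side.** Take a configuration that passes the tests in question, and perturb it so that all its coordinates are nonzero. It defines the entries $\theta_{ar_l}$. Choose nonzero entries $\theta_{z_ib}$ with all $\Delta_i\ne0$.

On a test where the states differ, (2) allows us to choose $\theta_{ha_i}\in\{\pm1\}$ around the cycle so that
$$-[a_{i-1},\ell_i]\,[a_i,\ell_i]\,\theta_{ha_{i-1}}\theta_{ha_i}>0\quad\text{for all }i.$$
The left sides of (3) and (4) then have the same sign, and we choose $\theta_{hz_i}\in\{\pm1\}$ to make both positive. On any other test, set $\theta_{ha_i}=1$ and choose $\theta_{hz_i}$ to satisfy the one required inequality. All conditions are strict, so a neighborhood of $\theta$ lies in both images by Claim 1. ∎

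## D. Proof of Proposition 4

We use the following theorem (Mnëv, 1988; Shor, 1991; see Matoušek, 2014). Given an alternating function $\chi$ from the ordered triples of distinct elements of a finite set to $\{\pm1\}$, it is ∃ℝ-complete to decide whether there are points in the plane whose triples have orientations $\chi$. If there are, $\chi$ is called *realizable*.

**Step 1: Planar conditions as tests.** Reserve labels $\omega_1,\omega_2,o$, and write $\infty=(\omega_1,\omega_2)$. Condition (2) is invariant under invertible linear maps and under nonzero rescaling of each vector. We may therefore assume that $v_{\omega_1},v_{\omega_2}$ are the first two unit vectors and that every other vector has third coordinate 1. The other labels are then points in the plane, and $[a,\infty]=1$.

For distinct unreserved labels, define the *bit*
$$s(a,a';d,e)=\operatorname{sign}\big([a,d,e]\,[a',d,e]\big).$$
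For $\epsilon\in\{\pm1\}$, each of the following conditions is a test.

- $s(a,a';d,e)=\epsilon$. Use the cycle $(a,a')$ if $\epsilon=1$, and $(a,a',o)$ otherwise.
- $s(a,a';d,e)\,s(b,b';d',e')=\epsilon$, where $\{a,a'\}\cap\{b,b'\}=\emptyset$. Use the cycle $(a,a',b,b')$ if $\epsilon=1$, and $(a,a',b,b',o)$ otherwise.

The step from $a$ to $a'$ carries the pair $(d,e)$, the step from $b$ to $b'$ carries $(d',e')$, and all other steps carry $\infty$.

**Step 2: A Boolean verifier.** There is a polynomial-time map $(y,y')\mapsto\chi_{y,y'}$ such that $\Gamma(y,y')$ holds if and only if $\chi_{y,y'}$ is realizable. For $y,y'\in\{0,1\}^n$, take its ground set inside $[N]$, where $N$ is polynomial in $n$.

A function $\chi$ is realizable if and only if some points in general position satisfy
$$s(a,a';d,e)=\chi(a,d,e)\,\chi(a',d,e)\quad\text{for all distinct }a,a',d,e.\tag{5}$$
Indeed, (5) says that the ratio of the orientation to $\chi$ is the same for any two triples that share two elements. The ratio is then constant, and a reflection makes it $+1$.

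Identify true with $+1$ and false with $-1$. Introduce Boolean variables for the coordinates of $y$ and $y'$, a variable $g_{aa'de}$ for each quadruple of distinct elements of $[N]$, and a variable $m_\gamma$ for each *pattern* $\gamma=(i,j,\alpha,\beta)\in[n]^2\times\{0,1\}^2$. A string $\sigma$ *matches* $\gamma$ if $(\sigma_i,\sigma_j)=(\alpha,\beta)$. Consider the following two requirements:

- $g_{aa'de}=\chi_{y,y'}(a,d,e)\,\chi_{y,y'}(a',d,e)$ on the ground set of $\chi_{y,y'}$.
- $m_\gamma$ is true if and only if $y$ or $y'$ matches $\gamma$.

They can be checked in polynomial time. The Cook–Levin construction therefore gives a 3-CNF formula $\Phi$, with auxiliary variables, such that values of $y,y',g,m$ extend to a satisfying assignment exactly when the requirements hold.

**Step 3: The base tests.** Use $[N]$ as point labels. Give each variable of $\Phi$ four new points, and let one fixed bit of these points be its value. Add tests equating the value of $g_{aa'de}$ with $s(a,a';d,e)$.

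Give each clause four new points $c_0,c_1,c_2,c_3$. Add tests equating the values of its three literals with
$$s(c_0,c_1;c_2,c_3),\qquad s(c_0,c_2;c_3,c_1),\qquad s(c_0,c_3;c_1,c_2).$$
These are the signs of the barycentric coordinates of $c_0$ in the triangle $c_1c_2c_3$. The coordinates are arbitrary numbers with sum 1, so every sign pattern is possible except $(-1,-1,-1)$.

Call these the *base tests*. A configuration that passes them gives a satisfying assignment of $\Phi$ and a solution of (5) for $\chi_{y,y'}$. So $\Gamma(y,y')$ holds. Conversely, if $\Gamma(y,y')$ holds, some configuration passes the base tests and encodes $y,y'$. To obtain one, realize $\chi_{y,y'}$, place the rest of $[N]$ in general position, extend to a satisfying assignment, place each new quadruple accordingly, and perturb.

**Step 4: The design.** For each pattern $\gamma$, list a copy of all base tests together with the test "$m_\gamma$ is true". For a string $\sigma$, put the tests of $\gamma$ in state 1 if $\sigma$ matches $\gamma$, and in state 0 otherwise.

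Take the rows, pairs and columns of Section 3.1, preceded by $n$ empty columns whose variables hold $\sigma$. Whether any other column is selected is a function of at most two coordinates of $\sigma$. A constant number of clauses for each column therefore gives a formula $\Psi$ whose satisfying assignments are exactly the $x(\sigma)$. By Proposition 3, the design is full.

Let $\sigma\ne\tau$, and suppose $\Gamma(\sigma,\tau)$ holds. Take a configuration that passes the base tests with $(y,y')=(\sigma,\tau)$. If the states of a pattern $\gamma$ differ, then $\sigma$ or $\tau$ matches $\gamma$, so $m_\gamma$ is true. By Proposition 3, $x(\sigma)$ and $x(\tau)$ overlap.

Conversely, suppose they overlap, and take the configuration given by Proposition 3. Choose $i$ with $\sigma_i\ne\tau_i$. For every $j$, the states differ on both $(i,j,\sigma_i,\sigma_j)$ and $(i,j,\tau_i,\tau_j)$. So the base tests pass, $\Gamma(y,y')$ holds, and each of these patterns is matched by $y$ or $y'$.

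Taking $j=i$ gives $\{y_i,y_i'\}=\{0,1\}$. The one of $y,y'$ that agrees with $\sigma$ at $i$ must then agree with it at every $j$, and the other must equal $\tau$. By symmetry, $\Gamma(\sigma,\tau)$ holds. ∎

## E. Proof of Proposition 5

**Step 1: Normalizing the formula.** Replace each occurrence of a variable $x_j$ in $\Psi$ by a fresh variable $x'$ with an empty column, and add the clauses $x_j\vee\neg x'$ and $\neg x_j\vee x'$. Satisfying assignments extend uniquely, and their images do not change. Original variables now occur only in the added clauses. Each fresh variable occurs in its two added clauses and once more, in a clause containing only fresh variables. This gives two properties, in which $j$ ranges over all variables:

- **(N1)** If $x_j\in C$ and $\neg x_j\in C'$, then the clauses $C$ and $C'$ have no literal in common.
- **(N2)** If $\neg x_j\in C$ and $F_j\ne\emptyset$, then $C$ contains no positive literal $x_l$ with $F_l\ne\emptyset$.

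**Step 2: An undirected graph.** Add a pair $M_j$ of new rows for each variable and a pair $K_C$ for each clause. Call the enlarged row set $R_1$. Variable $j$ has two *options*:
$$O_j^1=M_j\cup F_j\cup\bigcup_{C\ni x_j}K_C,\qquad O_j^0=M_j\cup\bigcup_{C\ni\neg x_j}K_C.$$
Build a graph $H$ in three stages.

1. Join two rows of $R_1$ if they lie in a common option. Every observed pair is an edge, since the design is full. Call an edge *slack* if it is not an observed pair, a pair $M_j$, or a pair $K_C$.
2. For each slack edge $e=\{a,b\}$, add a vertex $s_e$ adjacent to $a$ and $b$. Call $\{a,b,s_e\}$ a *slack triangle*.
3. Attach to each vertex constructed so far a 4-cycle through it and three new vertices. Call the edges of these cycles *cycle edges*.

Let $R$ be the vertex set of $H$. The *markers* are the pairs $M_j$, one chosen edge $\{a,s_e\}$ of each slack triangle, and all cycle edges.

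**Claim 2.** *A clique containing $M_j$ lies in $O_j^0$ or in $O_j^1$. A clique containing the marker of a slack triangle lies in that triangle. A cycle edge is a maximal clique. In particular, no clique contains two markers.*

*Proof.* The second and third statements are immediate from the construction. Since $M_j$ is not slack, the common neighbors of its two rows lie in $O_j^0\cup O_j^1$.

A row of $O_j^0\setminus M_j$ lies in some $K_C$ with $\neg x_j\in C$. The options containing that row are those of the literals of $C$. By (N1), none of them meets a pair $K_{C'}$ with $x_j\in C'$. By (N2), none of them meets $F_j$. So no edge joins $O_j^0\setminus M_j$ to $O_j^1\setminus M_j$, which proves the first statement.

Finally, each option, slack triangle and cycle edge contains exactly one marker. ∎

**Step 3: The directed graphs.** Let $W$ contain a vertex $w_j$ for each variable and a vertex $w_e$ for each slack edge. There are $|R|$ cycle edges, so the number of markers is exactly $|R\cup W|$. Define $G_x$ on $R\cup W$ as follows.

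- Each attached 4-cycle is oriented cyclically. These are the only edges inside $R$.
- The parents of $w_j$ in $R$ are $O_j^{x_j}$. The parents of $w_e$ in $R$ are the slack triangle of $e$.
- Each vertex of $W$ is a parent of every other vertex.

Let $L$ be the space of symmetric matrices that vanish at all pairs of distinct non-adjacent vertices of $H$. By (1), $\Theta(G_x)\subseteq L$ and $\pi(\Theta(G_x))\subseteq I(x)$.

**Step 4: Lifting an overlap.** Call the coordinates of $L$ at edges of $H$ other than cycle edges *inner*. The remaining coordinates are *outer*: the diagonal, the cycle edges, and the pairs meeting $W$. The inner coordinates of $QQ^\top$ depend only on the block $Q_{RW}$.

Fix $\varepsilon>0$ and $\theta\in I(x)$, and fix loadings for $\theta$ in the columns $w_j$. We prescribe the other coordinates in three stages.

*(i)* Prescribe arbitrary values in $(1,2)$ at all pairs $M_j$ and $K_C$. Realize the value $t$ at $M_j$ by the loadings $(t,1)$ in column $w_j$. Do the same for $K_C$ in one selected option containing it, and give its rows zero loadings in the other options. Such an option exists because $x$ satisfies $C$. The resulting contributions to the slack edges are bounded in absolute value by a constant $c$ that does not depend on the prescribed values.

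*(ii)* For each slack edge $e=\{a,b\}$, prescribe a value in $(c+1,c+2)$ at $e$ and values in $(1,2)$ at $\{a,s_e\}$ and $\{b,s_e\}$. Column $w_e$ must then realize three pairwise products, each between $1$ and $2c+2$. It can do so with bounded loadings, by the formula in the proof of Claim 1. All inner coordinates now have their prescribed values, and $Q_{RW}$ is uniformly bounded.

*(iii)* Prescribe values in $(T,T+1)$ on the diagonal and in $(1,2)$ at the other outer coordinates. Write $Q=\sqrt T\,Q'$. Consider the outer coordinates of $Q'Q'^\top$ as a function of the free entries of $Q'$ outside the block $Q'_{RW}$, with that block as a parameter. At $Q'=I$, the derivative is $A\mapsto A+A^\top$. It is onto the outer coordinates, because each of them has a corresponding free entry.

As $T\to\infty$, the block $Q_{RW}/\sqrt T$ tends to zero, and the prescribed outer values divided by $T$ tend to those of $I$. Both limits are uniform in the prescribed values. By the implicit function theorem, for all sufficiently large $T$ there is a solution $Q'$ as close to $I$ as we wish. Then $Q$ is a parameter of $G_x$, and its edge weights $-Q'_{uv}/Q'_{vv}$ lie in $(-\varepsilon,\varepsilon)$.

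If $\theta\in I(x)\cap I(x')$, we may use the same $c$ and $T$ for both assignments. Both DGs then generate, with weights in $(-\varepsilon,\varepsilon)$, a common open box in the fiber $L\cap\pi^{-1}(\theta)$. If $x$ and $x'$ overlap, Fubini's theorem shows that the semialgebraic set generated by both with such weights has positive measure in $L$. It therefore has interior in $L$.

Taking $x=x'$ gives $V(G_x)=L$, which proves part 1. The general case gives the if side of part 2. For the only if side, $\pi:L\to\mathbb R^E$ is an open map that sends $\Theta(G_x)\cap\Theta(G_{x'})$ into $I(x)\cap I(x')$.

**Step 5: All other DGs.** Let $V(G)=L$. Call $\mathrm{Fa}(v)\cap R$ the *trace* of $v$. By (1), every trace is a clique of $H$, and every edge of $H$ lies in some trace.

There are as many markers as vertices, and no trace contains two markers. Hence each trace contains exactly one marker, and each marker lies in exactly one trace. By Claim 2, choose $x_j$ so that the trace containing $M_j$ lies in $O_j^{x_j}$.

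Each pair $K_C$ lies in some trace. It is not contained in a slack triangle or a cycle edge, so it lies in some $O_j^{x_j}$. Thus $x$ satisfies every clause.

Let $Q$ be a parameter of $G$. Permute its columns so that the column containing each marker moves to the position of that marker in $G_x$. The permuted matrix respects the families of $G_x$, because the rows in $W$ are unrestricted there. The product $QQ^\top$ is unchanged, so $\pi(QQ^\top)\in I(x)$. An arbitrarily small perturbation of the diagonal, followed by sign changes of columns, makes the permuted matrix a parameter of $G_x$. Hence $QQ^\top$ lies in the closure of $\Theta(G_x)$. This proves part 3. ∎

## F. Proof of Theorem 1

Apply Proposition 5 to the design of Proposition 4, and put $G_\sigma=G_{x(\sigma)}$. Parts 1–3 follow directly. By part 2, a walk in $\Gamma$ gives a chain of the same length.

Conversely, let $G_\sigma=G^0\cong\dots\cong G^k=G_\tau$. Every $G^i$ has Zariski closure $L$. By Proposition 5, there are strings $\rho^i$ with $\pi(\Theta(G^i))\subseteq I(x(\rho^i))$, and we may take $\rho^0=\sigma$ and $\rho^k=\tau$. Consecutive distribution sets share an open subset of $L$. Projecting by $\pi$ shows that $x(\rho^{i-1})$ and $x(\rho^i)$ overlap. So $\rho^0,\dots,\rho^k$ is a walk in $\Gamma$. ∎

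## G. Proofs of Corollary 1 and Theorem 2

For Corollary 1, apply Theorem 1 to the following relations. For (a), encode the vertices of the given graph by strings of one length, and relate equal strings and adjacent vertices. For (b), relate strings whose binary values differ by at most one. For (c), use equality.

The upper bounds in Theorem 2 are Proposition 2. For ∃ℝ-hardness, fix an ∃ℝ-complete language. Let $\Gamma$ relate equal strings, and relate $0z$ with $1z$ when $z$ is in the language. Then $z$ is in the language if and only if $G_{0z}\cong G_{1z}$.

For PSPACE-hardness, we use the standard symmetrization of a deterministic computation (Lewis & Papadimitriou, 1982). Fix a deterministic polynomial-space machine for a PSPACE-complete language. Assume that for each space bound it has a unique accepting configuration, which has no successor. Encode the machine configurations for each space bound by strings of one length. Let $\Gamma$ relate two strings if they are equal or one is the successor of the other. This relation is in P.

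Each string has at most one successor, so the strings that lead to the accepting configuration form a connected component of $\Gamma$. An input is therefore accepted if and only if its initial configuration $\sigma$ is connected to the accepting configuration $\tau$. By Theorem 1, this holds if and only if $G_\sigma$ and $G_\tau$ are chain equivalent. ∎

## H. Proof of Theorem 3

**Upper bounds.** To certify a negative answer, guess a DG in which $a$ does not cause $b$, and verify that it is quasi equivalent, or chain equivalent, to $G$. By Proposition 2, the first procedure has a polynomial-time verifier on a real RAM, which is equivalent to membership in ∃ℝ (Erickson et al., 2020). The second runs in polynomial space.

**Lower bounds.** Given the two relations used in the proof of Theorem 2, it suffices to prove the following lemma.

**Lemma 2.** *Fix an ∃ℝ-relation $\Gamma$. From $\sigma,\tau\in\{0,1\}^n$, one can construct in polynomial time a DG $G$ with an edge $a\to b$ such that the following are equivalent for every $k\ge1$.*

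1. *The distance from $\sigma$ to $\tau$ in $\Gamma$ is at most $k$.*
2. *A chain of length at most $k$ leads from $G$ to a DG in which $b$ has no parents and $b\to a$.*
3. *A chain of length at most $k$ leads from $G$ to a DG in which $a$ does not cause $b$.*

*Proof.* **Construction.** Take the design of Proposition 4. Add a flag variable with an empty column, and clauses saying that if the flag is true, then the encoded string is $\tau$. Take two disjoint copies of this design, and add a unit clause for each flag. Let $C_1,C_2$ be these two unit clauses after the normalization in Section E. Let $R_1^{(1)},R_1^{(2)}$ be the parts of $R_1$ belonging to the two copies.

Carry out the construction of Section E with two changes. First, in the first stage of Step 2, make $K=K_{C_1}\cup K_{C_2}$ a clique, and treat its four new edges as slack. Claim 2 still holds, since the options of each variable lie in one copy. Second, add one more vertex $b$, which is a parent of all other vertices. Entries of $L$ involving $b$ are unrestricted. There is now one more vertex than there are markers.

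For a string $\rho$, let $G_\rho^+$ be the DG in which both copies encode $\rho$, both flags are false, and $\mathrm{Pa}(b)=K$. Let $G^\circ$ be the DG in which both copies encode $\tau$, both flags are true, and $\mathrm{Pa}(b)=\emptyset$.

Step 4 of Section E applies to all these DGs. In $G_\rho^+$, the values at $K_{C_1}$ and $K_{C_2}$ are realized in column $b$. The coordinates involving $b$ are outer and are controlled by the unrestricted row $b$. Hence all these DGs have Zariski closure $L$, and two of them are quasi equivalent whenever their strings are related by $\Gamma$.

Put $G=G_\sigma^+$ and choose $a\in K$. A walk from $\sigma$ to $\tau$ of positive length gives a chain of the same length through DGs $G_\rho^+$, with $G^\circ$ as its last member. Since $\Gamma$ is reflexive, statement 1 implies statement 2. Clearly statement 2 implies statement 3.

**An arbitrary DG with closure $L$.** Let $V(G')=L$. As before, traces are cliques that cover the edges of $H$. Assign to each marker a vertex whose trace contains it. These vertices are distinct, so exactly one vertex is left over. Call its trace the *spare trace*.

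**Claim 3.** *If $a$ does not cause $b$ in $G'$, then $b$ has no parents, and the spare trace is empty.*

Let $A$ consist of $b$ and its ancestors, and let $D$ be the complement of $A$. Then $a\in D$. The family of each vertex of $A$ lies in $A$, so at most $|D|$ vertices have families meeting $D$.

Suppose $D\subseteq R$. At least $|D|$ cycle edges meet $D$, and each is the trace of a different vertex. Equality holds only if $D$ is a union of attached cycles. In that case $D$ also meets an edge of $H$ that is not a cycle edge, and this edge lies in a further trace. Either way more than $|D|$ families meet $D$, a contradiction. So $D$ contains some $w\in W$.

Since $Q_{DA}=0$, every $\Theta\in\Theta(G')$ satisfies
$$\Theta_{AD}\Theta_{DD}^{-1}\Theta_{DA}=Q_{AD}Q_{AD}^\top.$$
Suppose $u,u'\in A\cap R$ are distinct and non-adjacent in $H$. No family contains both, so the $(u,u')$ entry of the right side is zero. That entry of the left side then vanishes identically as a rational function on $L$. But it is nonzero at a matrix with unit diagonal whose only nonzero off-diagonal entries are at $\{u,w\}$ and $\{u',w\}$. Hence $A\cap R$ is a clique and contains at most one marker.

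All but at most one of the vertices of $A$ are assigned distinct markers, and these markers lie in $A$. So $|A|\le2$. Since $b\in A\setminus R$, the set $A$ has at most one vertex in $R$ and contains no marker. It follows that $A=\{b\}$ and that $b$ is the vertex left over. This proves the claim.

**Reading a walk from a chain.** Call copy $l$ *clean* in $G'$ if the spare trace meets $R_1^{(l)}$ only inside $K_{C_l}$. Call it *untouched* if the spare trace does not meet $R_1^{(l)}$ at all.

For a clean copy, the argument of Step 5 in Section E gives an assignment satisfying all clauses of that copy, except possibly $C_l$. The assignment encodes a string $\rho$, and the projection of $\Theta(G')$ onto the observed pairs of that copy lies in $I(x(\rho))$. If the copy is untouched, $C_l$ is satisfied as well, so $\rho=\tau$.

The only edges between $R_1^{(1)}$ and $R_1^{(2)}$ lie inside $K$, and the spare trace is a clique. So if one copy is not clean, the other is untouched.

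Now take a chain $G=G^0,\dots,G^m$ as in statement 3, with $m\le k$. In $G^0$, the spare trace is $K$, both copies are clean, and we may take both strings to be $\sigma$. In $G^m$, both copies are untouched by Claim 3.

Let $i$ be the first index at which some copy $l$ is untouched. At all earlier indices both copies are clean. Copy $l$ therefore supplies strings $\sigma=\rho^0,\dots,\rho^i=\tau$. Consecutive DGs share an open subset of $L$, so consecutive strings are related by $\Gamma$, as in Section F. Since $i\le k$, statement 1 holds. ∎
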